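\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\HP}{\textsc{Hetero-1D-Partition}}
\newcommand{\MP}{\textsc{Min-Period}}
\newcommand{\MMP}{\textsc{Multi-Min-Period}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Inst}{\mathfrak{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Heterogeneous chain partitioning with idle processors allowed:\\
NP-hard below $\sqrt2$, quasi-polynomial above $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benoit, Rehn-Sonigo and Robert proved that it is NP-hard to partition a chain
of tasks optimally into intervals for processors of different speeds. We
strengthen their theorem to NP-hardness of approximation, with numbers written
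in binary. If every processor must receive a task, as in their definition, the
problem on $n$ tasks is NP-hard to approximate within $2^{n^c}$ for every
constant $c$. If processors may stay idle, it is NP-hard to approximate within
any constant below $\sqrt2$, and so is the period of a pipeline on a platform
with identical links. For this second version, without communication costs, we
give a $(3/2+\eps)$-approximation in quasi-polynomial time. Hence $\sqrt2$
cannot be replaced by a constant above $3/2$ unless NP has quasi-polynomial
algorithms. When several chains share the platform, still with idle processors
allowed and no communication costs, we obtain matching bounds: the threshold is
the golden ratio.

\medskip\noindent
\textbf{Keywords:} chains-to-chains, pipeline, heterogeneous platforms,
complexity results, hardness of approximation, quasi-polynomial algorithms.
\end{abstract}

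\section{Introduction}
\label{sec.intro}

A common way to run a sequence of computations in parallel is to cut it into
intervals and give each interval to its own processor. In a pipeline, the
processor that needs the most time determines the period, so the goal is to
minimize this time. With identical processors this is the chains-to-chains
problem, which is solvable in polynomial time~\cite{Bokhari,PA}. With different
speeds, one must also choose the order of the processors along the chain.
Benoit, Rehn-Sonigo and Robert~\cite{BRR} showed that the resulting problem,
\HP, is NP-complete in its decision form. They deduced that minimizing the
period of a pipeline is NP-hard even when all links are identical.

Their reduction fills every processor exactly, and it yields no constant gap
between positive and negative instances. It is therefore natural to ask how much
error must be tolerated before the problem stops being NP-hard. For independent
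tasks on processors of different speeds, any fixed relative error is
enough~\cite{HS}. We show that chains behave differently. In the following
results, weights and speeds are written in binary and there are no communication
costs.

\begin{itemize}
\item \HP, in which each processor must get a nonempty interval, is NP-hard to
approximate within $2^{n^c}$ for every constant $c$, where $n$ is the number of
tasks (Theorem~\ref{th.all}).
\item If processors may stay idle, the problem is NP-hard to approximate within
any constant below $\sqrt2$ (Theorem~\ref{th.sqrt}).
\item If processors may stay idle, the ratio $3/2+\eps$ can be achieved in
quasi-polynomial time for every fixed $\eps>0$ (Theorem~\ref{th.algo}).
\item If moreover several chains compete for the processors, both constants
become the golden ratio $\varphi=(1+\sqrt5)/2$ (Theorem~\ref{th.multi}).
\end{itemize}

The second and third results are the core of the paper. Unless NP has
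quasi-polynomial algorithms, they exclude even a quasi-polynomial approximation
scheme, and they place the end of NP-hardness for a single chain in
$[\sqrt2,3/2]$. We do not determine its exact position. Both results come from
one observation: a single spare processor can take over a run of slower
processors, these can take over further runs, and soon all very slow processors
become unnecessary. The reduction must prevent any processor from being spared.
The algorithm exploits the converse: if none can be spared at ratio $3/2+\eps$,
then the task weights determine the speed used at each position up to a constant
factor.

Section~\ref{sec.model} defines the problems. The hardness results are proved in
Section~\ref{sec.complexity}, and the algorithm is given in
Section~\ref{sec.algo}. Section~\ref{sec.multi} deals with several chains. We
discuss earlier work in Section~\ref{sec.related} and open questions in
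Section~\ref{sec.conclusion}.

\section{Framework}
\label{sec.model}

\noindent\textbf{Application.}
A chain is a sequence of $n$ tasks with positive weights $a_1,\dots,a_n$. An
\emph{interval} $I$ is a nonempty set of consecutive tasks, and $w(I)$ is its
total weight.

\smallskip\noindent\textbf{Platform.}
There are $p$ processors with positive speeds $s_1,\dots,s_p$. Weights and
speeds are rational numbers written in binary, and $N$ is the length of the
input.

\smallskip\noindent\textbf{Mapping problems.}
A \emph{mapping} partitions the chain into intervals and assigns them to
distinct processors. The \emph{speed} $s(I)$ of an interval is that of its
processor, and its \emph{load} is $w(I)/s(I)$. The \emph{period} of the mapping
is the largest load.

\begin{definition}
\MP\ asks for a mapping of minimum period. \HP, defined for $p\le n$, asks for a
mapping of minimum period among those that use all $p$ processors.
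\end{definition}

Theorem~1 of~\cite{BRR} concerns \HP. Theorem~2 of~\cite{BRR} concerns pipelines
on \emph{Communication Homogeneous} platforms. There, processors may stay idle,
all links have the same bandwidth, and the load of an interval also includes the
time to receive its input and send its output. \MP\ is the special case in which
all messages have size zero.

We say that a problem is \emph{NP-hard to approximate within $\alpha$} if it is
NP-hard to distinguish instances of optimum at most $1$ from instances of
optimum greater than $\alpha$. Quasi-polynomial time is time
$2^{(\log N)^{O(1)}}$, and QP is the corresponding class.

\section{Complexity results}
\label{sec.complexity}

All our reductions start from \textsc{Exact Cover by 3-Sets}, which is
NP-complete~\cite{GJ}. An instance $\Inst_1$ consists of $3$-element subsets
$E_1,\dots,E_m$ of $\{1,\dots,d\}$, where $d=3k$ and, without loss of
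generality, $m>k\ge1$. The question is whether there is an \emph{exact cover},
that is, a set $U$ of $k$ indices such that each element lies in exactly one
$E_i$ with $i\in U$.

\subsection{When all processors must be used}

\begin{theorem}
\label{th.all}
For every integer $c\ge1$, \HP\ is NP-hard to approximate within $2^{n^c}$.
\end{theorem}

\begin{proof}
Let $e_{i,j}=1$ if $j\in E_i$ and $e_{i,j}=0$ otherwise; in particular
$e_{i,0}=0$. We construct an instance $\Inst_2$ depending on a number $R$.
\begin{itemize}
\item The chain alternates $m+1$ \emph{separators} and $m$ \emph{blocks}. A
separator is one task of weight $R^{d+1}$. For $1\le j\le d$, block $i$ contains
$1+e_{i,j}-e_{i,j-1}$ tasks of weight $R^j$. It thus has $j+e_{i,j}$ tasks of
weight at most $R^j$. The order within a block is arbitrary.
\item There are $k+1$ \emph{fast} processors, whose speed is the weight of the
whole chain. There are also $k+1$ processors of speed $R$, and $k$ processors of
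speed $R^j$ for each $2\le j\le d$. Thus $kj+1$ processors have speed at most
$R^j$.
\end{itemize}
The number $n$ of tasks does not depend on $R$, and $p\le n$. We take
$R=2^{n^c}+1$, so $\Inst_2$ has polynomial size.

Let $U$ be an exact cover. For every $j$, the blocks indexed by $U$ contain
exactly $kj+1$ tasks of weight at most $R^j$. So each of their tasks can get its
own processor, of speed equal to its weight. The rest of the chain forms $k+1$
intervals, which go to the fast processors. All processors are used and the
period is $1$.

Conversely, take a mapping of period less than $R$ that uses all processors. The
separators are on fast processors. Hence the set $U$ of blocks whose two
separators lie in different intervals has size at most $k$, and all other blocks
are entirely on fast processors. Each processor of speed at most $R^j$ holds a
task, whose weight is at most $R^j$. Therefore
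\[
kj+1\le\sum_{i\in U}(j+e_{i,j})\le kj+\sum_{i\in U}e_{i,j}
\qquad(1\le j\le d).
\]
So at most $k$ sets cover all $3k$ elements, and they form an exact cover.
\end{proof}

\subsection{When processors may stay idle}

The previous proof relies on the obligation to feed slow processors, and says
nothing about \MP. We now need a gadget in which no processor can be spared.

Fix $\alpha\ge1$, a rational $r$ and an integer $h\ge1$ such that
\begin{equation}
\label{eq.r}
\alpha<r<3\qquad\text{and}\qquad\alpha<1+1/r .
\end{equation}
A task or a processor has \emph{level} $j$ if its weight or speed is $r^{-j}$.
Let $L=h+2d$.
\begin{itemize}
\item For $1\le i\le m$, the \emph{valley} $V_i$ is obtained from the sequence
of tasks of levels
\[
1,\ 2,\ \dots,\ L,\ L,\ \dots,\ 2,\ 1
\]
as follows. For each element $t$, we add one task of level $h+2t-1$ if
$t\in E_i$, and four tasks of level $h+2t$ otherwise. Added tasks are placed
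next to the first task of their level. Thus the levels of adjacent tasks differ
by at most one.
\item The \emph{small processors} are $2k$ processors of each level $1,\dots,L$
and, for each element $t$, one more of level $h+2t-1$ and $4(k-1)$ more of level
$h+2t$.
\end{itemize}

\begin{lemma}
\label{lem.valley}
If $U$ is an exact cover, then the valleys $V_i$, $i\in U$, can be mapped
together onto the small processors with period $1$. Conversely, if $|U|\ge k$
and these valleys can be mapped together onto the small processors with period
at most $\alpha$, each interval lying in one valley, then $U$ is an exact cover.
\end{lemma}

\begin{proof}
If $U$ is an exact cover, each level has as many tasks as processors, and we map
them one-to-one.

For the converse, we use two consequences of~\eqref{eq.r}. A processor of level
$j$ holds no task of level less than $j$, because $r>\alpha$. If it holds a task
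of level $j$, then it holds nothing else, because $1+1/r>\alpha$.

Call level $j$ \emph{full} if every processor of level $j$ holds a task of level
$j$. Suppose that all levels less than $j$ are full. Then the tasks of level $j$
are on distinct processors of level $j$. So there are at most as many such tasks
as such processors, and level $j$ is full in case of equality.

For $j=1$ this gives $2|U|\le2k$. Hence $|U|=k$, and levels $1,\dots,h$ are
full. Now let $j=h+2t-1$, assume that all levels less than $j$ are full, and let
$c$ be the number of $i\in U$ with $t\in E_i$. Level $j$ has $2k+c$ tasks and
$2k+1$ processors, so $c\le1$.

Suppose that $c=0$. Then level $j+1$ has $6k$ tasks and $6k-4$ processors. At
least four of these tasks must be on the only processor of level $j$ that has no
task of level $j$. This is impossible, as $\alpha r<r+1<4$. Hence $c=1$. The
counts then agree at levels $j$ and $j+1$, so both are full. By induction on
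$t$, every element is covered exactly once.
\end{proof}

It remains to join the valleys into one chain in such a way that at least $k$ of
them are left to the small processors. This step determines the constant.

\begin{theorem}
\label{th.sqrt}
For every constant $1\le\alpha<\sqrt2$, \MP\ is NP-hard to approximate
within~$\alpha$.
\end{theorem}

\begin{proof}
At $r=1+\sqrt2$, both $1+1/r$ and $2/(r-1)$ equal $\sqrt2$. So we can fix a
rational $r$ slightly larger than $1+\sqrt2$ that satisfies~\eqref{eq.r} and
$\alpha<2/(r-1)$. As $(r-1)^2>2$, we get
\[
\frac2{r-1}+1<r\qquad\text{and}\qquad \frac2{r-1}+2=\frac{2r}{r-1}>\alpha r .
\]
A valley has two tasks of each level up to $h$, and between zero and six of each
later level. Thus $|w(V_i)-2/(r-1)|\le4r^{-h}$. We can therefore fix $h$,
depending only on $\alpha$, so that for all $i$
\begin{equation}
\label{eq.valley}
w(V_i)+1\le r\qquad\text{and}\qquad w(V_i)+2>\alpha r .
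\end{equation}
The instance $\Inst_2$ is as follows.
\begin{itemize}
\item With $r$ and $1$ standing for single tasks of these weights, the chain is
\[
r\quad 1\ V_1\ 1\quad r\quad 1\ V_2\ 1\quad r\quad\cdots\quad r\quad
1\ V_m\ 1\quad r .
\]
\item The platform consists of the small processors, $m+k$ processors of speed
$1$, and $(m+1)+(m-k)$ processors of speed $r$.
\end{itemize}
There are $O(md)$ tasks and processors, and each number has $O(d)$ bits.

\medskip
Let $U$ be an exact cover. Each task of weight $r$ gets a processor of speed
$r$. For each $i\notin U$, another processor of speed $r$ takes $V_i$ and the
unit task on its left. The remaining $2m-(m-k)=m+k$ unit tasks go to the
processors of speed $1$. The valleys indexed by $U$ go to the small processors.
By~\eqref{eq.valley} and Lemma~\ref{lem.valley}, the period is~$1$.

\medskip
Conversely, take a mapping of period at most $\alpha$. Each task of weight $r$
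is on a processor of speed $r$, and it is alone there since $r+1>\alpha r$. This
leaves $m-k$ processors of speed $r$. Each of them works inside at most one group
$1\,V_i\,1$ and, by~\eqref{eq.valley}, holds at most one unit task. A processor
of speed $1$ holds at most one unit task, and a small processor holds none.
There are $2m=(m-k)+(m+k)$ unit tasks, so every processor of speed $1$ holds
one. It holds nothing else, since $1+1/r>\alpha$.

Thus at least $k$ valleys are entirely on small processors. By
Lemma~\ref{lem.valley}, $\Inst_1$ has an exact cover.
\end{proof}

Taking all messages of size zero, we obtain the following strengthening
of~\cite[Theorem~2]{BRR}.

\begin{corollary}
On Communication Homogeneous platforms, the minimum period of an interval
mapping of a pipeline is NP-hard to approximate within any constant below
$\sqrt2$.
\end{corollary}

\section{Approximation algorithm}
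\label{sec.algo}

\begin{theorem}
\label{th.algo}
For every fixed $\eps>0$, \MP\ has a deterministic $(3/2+\eps)$-approximation
algorithm with running time $N^{O(1)}\,2^{O(\log^3p)}$.
\end{theorem}

The proof takes up this section. We fix a rational $0<\eps\le1$ and obtain the
ratio $(3/2+\eps)(1+\eps)^2$, which suffices after rescaling $\eps$. Only the
$n$ fastest processors are useful and the case $p=1$ is trivial, so we assume
$2\le p\le n$. To \emph{guess} a value means to try all of its polynomially many
possibilities. The algorithm returns the best mapping found over all guesses.

\subsection{Preliminary steps}
\label{sec.prelim}

The optimal period is one of $O(n^2p)$ ratios $w(I)/s_u$. We guess it and scale
the speeds so that it equals $1$. Let $\Lambda=4p/\eps$. A mapping is
\emph{smooth} if all loads are at most $1$ and $w(J)>s(I)/\Lambda$ for any two
adjacent intervals $I$ and $J$. In particular, $s(J)>s(I)/\Lambda$.

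Consider an optimal mapping. As long as some interval $J$ has a neighbor $I$
with $w(J)\le\eps s(I)/p$, merge $J$ into $I$, keeping the processor of $I$.
There are fewer than $p$ merges, so loads stay at most $1+\eps$. Now replace
each speed $s$ by the smallest integer power of $1+\eps$ that is at least
$(1+\eps)s$. Speeds grow by a factor less than $(1+\eps)^2\le4$, and the merged
mapping becomes smooth. From now on we use these rounded speeds. We know that a
smooth mapping exists, and we must find a mapping of period at most $3/2+\eps$.

The search is done by a standard dynamic program.

\begin{lemma}
\label{lem.dp}
Suppose that the tasks are divided into intervals, called \emph{pieces}. Each
piece has a \emph{window}, which is a range of values containing at most $D$
distinct speeds. Suppose that the pieces can be ordered so that both ends of
their windows are non-increasing. Consider the mappings in which every interval
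lies in a piece and has its speed in the window of that piece. If there is such
a mapping, one of minimum period can be found in time $N^{O(1)}(p+1)^D$.
\end{lemma}

\begin{proof}
Process the pieces in the given order, each from left to right. A state records
the current position and the number of processors already used of each speed in
the current window. Its value is the least period with which it can be reached.
A transition chooses the next interval and an available speed. The pieces whose
window contains a given speed are consecutive in the order. So a counter starts
at zero when its speed enters the window, and can be dropped when the speed
leaves.
\end{proof}

The next lemma shows what one spare processor can do. Let
\[
Q=(p\Lambda^2)^{\lceil\log_2p\rceil+1},\qquad\text{so that}\qquad
\log Q=O(\log^2p).
\]

\begin{lemma}
\label{lem.cascade}
Consider a smooth mapping of a chain, and let $v>0$ be at most its largest
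speed. The tasks in intervals of speed less than $v$ can be remapped onto the
processors of these intervals and one extra processor of speed at least $v$, so
that all loads are at most $1$ and no speed below $v/Q$ is used.
\end{lemma}

\begin{proof}
Let $v_i=v/(p\Lambda^2)^i$. For $0\le i\le\lceil\log_2p\rceil$, an
\emph{$i$-pit} is a maximal run of consecutive intervals of speed less than
$v_i/p$ that contains a speed below $v/Q$. Pits always refer to the original
mapping. Each $(i+1)$-pit lies in an $i$-pit, and an $i$-pit has weight at most
$v_i$.

An $i$-pit is adjacent to an interval of speed at least $v_i/p$. Enter the pit
from that side. By smoothness, its first interval has speed greater than
$v_i/(p\Lambda)>v/Q$. So there is a second interval, of speed greater than
$v_i/(p\Lambda^2)$. Every $i$-pit thus has two processors of speed at least
$v_{i+1}$.

We proceed in rounds. Round $i$ starts with $2^i$ idle processors of speed at
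least $v_i$; for $i=0$ this is the extra processor. Consider the $i$-pits that
do not lie in a pit already reassigned. If there are at most $2^i$ of them, give
each one to an idle processor, as a single interval, and stop. No speed below
$v/Q$ is then in use. Otherwise, do this for $2^i$ of them. This releases
$2^{i+1}$ processors of speed at least $v_{i+1}$ for the next round. There are
at most $p$ pits in any round, so we stop by round $\lceil\log_2p\rceil$.
\end{proof}

\subsection{Estimating speeds from task weights}

Fix a smooth mapping $\A$. We guess its first and last intervals and fuse each
of them into a single task. Hence \emph{every interval of $\A$ with more than
one task has two neighbors}.

View the tasks as consecutive closed segments of the real line, with lengths
equal to their weights. Their endpoints are the \emph{cut points}. For a cut
point $z$, define
\[
f(z)=\max_{T}\,\bigl(w(T)-\dist(z,T)\bigr),
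\]
where $T$ ranges over the tasks. If $z$ and $z'$ are the two ends of a task $T$,
then $f(z)\ge w(T)$ and $f(z')\le f(z)+w(T)$. Therefore
\begin{equation}
\label{eq.lip}
f(z')\le2f(z)\qquad\text{for any two adjacent cut points } z,z'.
\end{equation}

\begin{definition}
An interval $I$ of $\A$ is \emph{loose} if at least one of the following holds:
\begin{itemize}
\item[(i)] $I$ has a neighbor of weight at most $s(I)/2$;
\item[(ii)] $w(I)\le3s(I)/4$;
\item[(iii)] $I$ contains a cut point $z$ (possibly one of its ends) with
$f(z)\le\eps s(I)/2$.
\end{itemize}
\end{definition}

Let $\theta$ be the largest speed of a loose interval or, if none is loose, the
smallest speed used by $\A$. We guess $\theta$. Above $\theta$, the function
$f$ gives the speeds of $\A$ up to a constant factor.

\begin{lemma}
\label{lem.f}
If $z$ is a cut point of an interval $I$ of $\A$, then
\[
s(I)\le\max\{\theta,\,2f(z)/\eps\}\qquad\text{and}\qquad
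f(z)\le\max\{\theta,\,2s(I)\}.
\]
\end{lemma}

\begin{proof}
The first inequality holds because (iii) fails when $s(I)>\theta$.

For the second, consider a task $T$. If $T$ is in $I$, then $w(T)\le s(I)$.
Otherwise, let $I=I_0,I_1,\dots,I_j$ be the consecutive intervals from $I$ to
the one that contains $T$. Put $w_i=w(I_i)$ and
$g_i=w_i-(w_1+\dots+w_{i-1})$ for $i\ge1$, and $w_0=w(I)$. Then
$w(T)-\dist(z,T)\le g_j$.

If $s(I_i)\le\theta$, then $g_i\le w_i\le\theta$. Otherwise (i) fails for
$I_i$, so $w_i\le s(I_i)<2w_{i-1}$. For $i=1$ this gives $g_1<2s(I)$, and for
$i\ge2$ it gives $g_i-g_{i-1}=w_i-2w_{i-1}<0$. By induction,
$g_j\le\max\{\theta,2s(I)\}$.
\end{proof}

\subsection{Removing the slowest processors}

Below $\theta$, we have no estimate of the speeds. Instead, we use a loose
interval to release a processor. Let $\tau=\theta/(4\Lambda Q)$.

\begin{lemma}
\label{lem.free}
There is a mapping $\A'$ of period at most $3/2+\eps$ that uses no speed below
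$\tau$, and in which each processor of speed greater than $2\theta$ has the same
tasks as in $\A$.
\end{lemma}

\begin{proof}
If $\A$ uses no speed below $\tau$, take $\A'=\A$. Otherwise let $Z$ be an
interval of speed below $\tau$. Then $\theta$ is not the smallest speed used, so
there is a loose interval $I$ with $s(I)=\theta$.

Put $v=\theta/(4\Lambda)$. We will redistribute the tasks of some intervals with
speeds in $(v,2\theta]$ among their own processors, with loads at most
$3/2+\eps$, so that one of these processors becomes idle.
Lemma~\ref{lem.cascade}, applied to $\A$ with this extra processor, then
completes the proof, as it only changes intervals of speed less than $v$.

Suppose that $I$ satisfies (i), with a neighbor $J$. Then $s(J)>v$ by
smoothness. Also $s(J)\le\theta$, since otherwise $J$ would satisfy (ii),
contrary to the choice of $\theta$. We merge $J$ into $I$ and are done. From now
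on, $I$ does not satisfy (i).

\medskip\noindent\emph{Step 1: a lightly loaded processor.}
We find a group $G$ of one or two adjacent intervals, including $I$, with speeds
in $(\theta/2,2\theta]$ and with the following property. Let $x\le\theta$ be the
smallest speed in $G$. The tasks of $G$ can be redistributed among its
processors so that one of speed $x$ gets weight at most $3x/4$, and the other
one, if any, has load at most $3/2+\eps$.

If $I$ satisfies (ii), take $G=\{I\}$. Otherwise $w(I)>3\theta/4$, and $I$ has a
cut point $z$ with $f(z)\le\eps\theta/2<w(I)$. So $I$ is not a single task, and
it has two neighbors. Let $J$ be the neighbor at an end of $I$ closest to $z$,
and take $G=\{I,J\}$. We have $s(J)\ge w(J)>\theta/2$. If $s(J)>\theta$, then
$J$ is not loose, so $s(J)<2w(I)\le2\theta$.

Let $x\le y$ be the two speeds of $G$. Measure positions inside $I\cup J$ from
an end of $I\cup J$ closest to $z$. The distance from $z$ to either end is at
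least $\min\{w(I)/2,w(J)\}>x/4$. Therefore
\[
x/4\le z\le(x+y)/2 .
\]
We claim that $I\cup J$ has a cut point $t$ with
\begin{equation}
\label{eq.zone}
x-y/2-\eps x\le t\le3x/4 .
\end{equation}
Suppose not. Since $0$ is a cut point and $3x/4<w(I\cup J)$, some task $T=[b,c]$
has $b<x-y/2-\eps x$ and $c>3x/4$. As $\dist(z,T)=\max\{0,z-c,b-z\}$, the value
$w(T)-\dist(z,T)$ is the least of the three numbers
\begin{align*}
c-b&>y/2-x/4+\eps x>\eps x,\\
2c-b-z&>3x/2-(x-y/2-\eps x)-(x+y)/2=\eps x,\\
c-2b+z&>3x/4-(2x-y-2\eps x)+x/4=y-x+2\eps x>\eps x .
\end{align*}
Thus $f(z)>\eps x>\eps\theta/2$, a contradiction.

Given $t$ as in~\eqref{eq.zone}, the processor of speed $x$ takes $[0,t]$ (no
task if $t=0$). The other processor takes the rest, of weight at most
$x+y-t\le(3/2+\eps)y$.

\medskip\noindent\emph{Step 2: an idle processor.}
Walk through the intervals of $\A$ towards $Z$, starting at the interval of $G$
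closest to $Z$. Let $Y$ be the first interval of speed at most $x/2$; it exists
because $\tau<x/2$. Let $X$ be the interval just before $Y$ on the walk. Then
$s(X)>x/2$, and $s(Y)>x/(2\Lambda)>v$ by smoothness.

If $s(X)\ge x$, then $w(Y)\le s(X)/2$. So $X$ is loose and $s(X)\le\theta$. We
skip the redistribution of Step~1 and simply merge $Y$ into $X$.

If $s(X)<x$, then neither $X$ nor $Y$ is in $G$. We redistribute $G$ as in
Step~1. The part of weight at most $3x/4<3s(X)/2$ then goes to the processor of
$X$. The processor of speed $x$ takes $X\cup Y$ instead, whose weight is less
than $3x/2$.

In both cases all loads are at most $3/2+\eps$, and the processor of $Y$ is idle.
\end{proof}

\subsection{Cutting the chain into pieces}

We now define the pieces and windows for Lemma~\ref{lem.dp}. They depend only on
$f$ and $\theta$, so the algorithm can compute them. Let
\[
\theta_j=(32/\eps)^j\,\theta\quad(j\ge0),\qquad\theta_{-1}=\tau .
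\]
For $j\ge1$, a cut point $z$ is a \emph{mark of index $j$} if
$\theta_j\le f(z)<2\theta_j$. A mark is a \emph{border} if the nearest mark on
its left exists and has a different index. Note that consecutive borders have
different indices. The borders cut the chain into pieces. The \emph{index} of a
piece is that of its leftmost mark, its ends included; if there is no mark at
all, the only piece has index $1$. A piece of index $j$ gets the window
$[\theta_{j-2},\theta_{j+2}]$.

Every cut point $z$ of a piece of index $j$ satisfies
\begin{equation}
\label{eq.piece}
f(z)<2\theta_{j+1},\qquad\text{and}\qquad f(z)\ge\theta_{j-1}\ \text{ if } j\ge2 .
\end{equation}
Otherwise, by~\eqref{eq.lip}, a mark of index $j+1$ or $j-1$ would lie strictly
between $z$ and the leftmost mark of the piece, and the piece would have a
border in its interior. If there is no mark at all, we use the fact that
$f\le2\theta$ on an interval of speed $\theta$ (Lemma~\ref{lem.f}).
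By~\eqref{eq.lip}, we then have $f<\theta_1$ everywhere.

\begin{lemma}
\label{lem.cut}
There is a mapping of period at most $3/2+\eps$ in which every interval lies in
a piece and has its speed in the window of that piece.
\end{lemma}

\begin{proof}
For each border $z$, choose an interval $X_z$ of $\A$ that contains it. If $z$
has index $j$, Lemma~\ref{lem.f} gives
\begin{equation}
\label{eq.border}
16\theta\le\theta_j/2\le f(z)/2\le s(X_z)\le2f(z)/\eps<\theta_{j+1}/8 .
\end{equation}
An interval of speed greater than $\theta$ is not loose, so its neighbors have
more than half its speed. Hence the neighbors of $X_z$ have speed greater than
$8\theta$, and their speeds lie strictly between $s(X_z)/2$ and $2s(X_z)$. Their
own neighbors have speed greater than $s(X_z)/4$.

For consecutive borders $z$ and $z'$, the speeds of $X_z$ and $X_{z'}$ differ by
a factor greater than $4$, by~\eqref{eq.border}. So at least two intervals lie
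between them. It follows that the groups formed by each $X_z$ and its neighbors
are pairwise disjoint. They also appear unchanged in the mapping $\A'$ of
Lemma~\ref{lem.free}, with loads at most $1$. We modify $\A'$ independently in
each group.

If $z$ is an end of $X_z$, we do nothing. Otherwise $X_z$ has two neighbors, and
$z$ splits it into parts $P$ and $F$ with $w(P)\le w(F)$. Let $Y$ be the
neighbor adjacent to $P$, and put $x=s(X_z)$ and $y=s(Y)$. We replace $Y$ and
$X_z$ by $Y\cup P$ and $F$, assigned as follows.
\begin{itemize}
\item If $w(P)\le y/2$, the processor of speed $y$ takes $Y\cup P$ and the other
one takes $F$.
\item If $w(P)>y/2$, then $y<x$, because $w(P)\le x/2$. The processor of speed
$x$ takes $Y\cup P$, of weight at most $y+x/2<3x/2$. The processor of speed $y$
takes $F$, of weight less than $x-y/2<3y/2$.
\end{itemize}
The new loads are at most $3/2$, and every interval now lies in a piece.

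It remains to check the windows. Every interval of the final mapping, say of
speed $s$, has an end $z$ such that
\begin{equation}
\label{eq.final}
s\le\max\{2\theta,\,4f(z)/\eps\}\qquad\text{and}\qquad f(z)\le4\max\{\theta,s\}.
\end{equation}
For the intervals just created, take the border $z$ and use~\eqref{eq.border}.
The other intervals of speed greater than $2\theta$ belong to $\A$, and
Lemma~\ref{lem.f} applies. The tasks of an interval of speed at most $2\theta$
also had speed at most $2\theta$ in $\A$, so Lemma~\ref{lem.f} gives
$f(z)\le4\theta$ at its ends.

Let $j$ be the index of the piece that contains the interval.
By~\eqref{eq.piece} and~\eqref{eq.final},
$s\le8\theta_{j+1}/\eps\le\theta_{j+2}$. If $j=1$, then $s\ge\tau=\theta_{-1}$.
If $j\ge2$, then $f(z)\ge\theta_{j-1}>4\theta$, so
$s\ge\theta_{j-1}/4\ge\theta_{j-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.algo}]
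The algorithm guesses the optimal period, rounds the speeds, and guesses the two
end intervals of $\A$ and the speed $\theta$. It computes $f$, the pieces and
their windows. It then applies Lemma~\ref{lem.dp} with the pieces sorted by
non-increasing index.

Speeds are powers of $1+\eps$, and the ends of a window have ratio at most
$4\Lambda Q(32/\eps)^4$. Hence $D=O(\log^2p)$ for every guess, which gives the
running time. For the correct guesses, Lemma~\ref{lem.cut} shows that the period
found is at most $3/2+\eps$. With the original speeds, it is at most
$(3/2+\eps)(1+\eps)^2$ times the optimum.
\end{proof}

\section{Extension to several chains}
\label{sec.multi}

In \MMP, the input has several chains, with $n$ tasks in total, and at least as
many processors as chains. Each chain is partitioned into intervals, each
processor receives at most one interval overall, and the largest load is
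minimized. The valleys no longer have to be joined, and the two bounds now meet.
Recall that $\varphi=1+1/\varphi$.

\begin{theorem}
\label{th.multi}
\MMP\ is NP-hard to approximate within any constant $1\le\alpha<\varphi$. For
every fixed $\eps>0$, it has a deterministic $(\varphi+\eps)$-approximation
algorithm with running time $N^{O(1)}\,2^{O(\log^3p)}$.
\end{theorem}

\begin{proof}
For the hardness, take $h=1$ and a rational $r$ close enough to $\varphi$ to
satisfy~\eqref{eq.r}. The chains are $V_1,\dots,V_m$. The platform consists of
the small processors and $m-k$ processors of speed $\max_iw(V_i)$. Each of the
latter can take a whole valley, and in any mapping at least $k$ valleys are
entirely on small processors. By Lemma~\ref{lem.valley}, the optimum is at most
$1$ if there is an exact cover, and greater than $\alpha$ otherwise.

\medskip
For the algorithm, guess the optimum and round the speeds as in
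Section~\ref{sec.prelim}. There is then a mapping that is smooth on every chain.
We modify each chain separately, using only its own processors. Let $W$ be the
weight of the chain and $x\ge W/p$ its largest speed. If $x>W$, we put the whole
chain on that processor. Otherwise we show that, with loads at most $\varphi$,
we can avoid all speeds below $v/Q$, where $v=x/(3\Lambda)$.

Suppose that such a speed is used. Walk towards it from an interval $I_0$ of
speed $x$, and stop at the first interval $I_g$ of speed at most $x/3$. By
smoothness, $I_0,\dots,I_g$ all have speed greater than $v$.
\begin{itemize}
\item If $s(I_{i+1})\le s(I_i)/\varphi$ for some $i<g$, merge $I_{i+1}$ into
$I_i$. The load is at most $1+1/\varphi=\varphi$.
\item Otherwise $g\ge2$. For $0\le i\le g-2$, give $I_i$ to the processor of
$I_{i+1}$, with load less than $\varphi$. Give $I_{g-1}\cup I_g$, of weight less
than $(\varphi+1)x/3<x$, to the processor of $I_0$.
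\end{itemize}
In both cases a processor of speed greater than $v$ becomes idle, and no
interval of speed less than $v$ has changed. Lemma~\ref{lem.cascade} then
removes the speeds below $v/Q$.

So there is a mapping of period at most $\varphi$ in which each chain, of weight
$W$, either uses only speeds in the window $[W/(3p\Lambda Q),\,W]$, or lies on a
single processor of speed greater than $W$. We run the dynamic program of
Lemma~\ref{lem.dp} with the chains as pieces, sorted by non-increasing weight,
and with one more counter. This counter holds the number of unused processors
whose speed is above the current window, and it is updated whenever the window
moves down. Any such processor can take the current chain, or any later one,
with load at most $1$. So these processors are interchangeable, and we add a
transition that spends one of them on a whole chain, counted as load $1$. Again
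$D=O(\log^2p)$. The ratio is $\varphi(1+\eps)^2$, and we rescale $\eps$.
\end{proof}

\section{Related work}
\label{sec.related}

The closest earlier result is the NP-completeness theorem of Benoit, Rehn-Sonigo
and Robert~\cite{BRR}. The use of heavy tasks with dedicated processors to
isolate gadgets comes from their proof. P{\i}nar, Tabak and Aykanat~\cite{PTA}
also prove NP-completeness when the processors can be permuted, and they give
polynomial algorithms when the order is prescribed. For identical processors we
refer to~\cite{Bokhari,PA}.

The reduction of~\cite{BRR} uses polynomially bounded numbers, whereas ours use
an exponential range of speeds. For Theorem~\ref{th.sqrt}, a superpolynomial
range is unavoidable unless $\mathrm{NP}\subseteq\mathrm{QP}$. Indeed, if the
ratio of the extreme speeds is polynomial in $n$, then rounding and
Lemma~\ref{lem.dp} with a single piece give a quasi-polynomial approximation
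scheme for \MP.

Approximation has been studied for other pipeline objectives and platforms.
Benoit, Robert and Thierry~\cite{BRT} rule out constant ratios for the latency on
fully heterogeneous platforms, unless $\mathrm{P}=\mathrm{NP}$. That result needs
heterogeneous links, while our instances have no communications. Agrawal, Benoit
and Robert~\cite{ABR} let computations and communications overlap. They
approximate the throughput on homogeneous platforms, and the latency on
platforms with identical links. Mappings of several chains onto one platform are
studied by Benoit, Renaud-Goud and Robert~\cite{BRGR}.

Two general ideas are borrowed from other problems. Guessing the optimum,
rounding, and running a dynamic program over a moving range of sizes follow the
scheme of Hochbaum and Shmoys~\cite{HS} for independent tasks. The use of
geometrically separated sizes as distinct resources appears in the hardness
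proof of Chakrabarty, Goyal and Krishnaswamy~\cite{CGK} for non-uniform
$k$-center. In a chain, the space between two tasks consists of other tasks that
must also be executed. This is why the ratio $r$ in~\eqref{eq.r} is bounded from
both sides.

\section{Conclusion}
\label{sec.conclusion}

We have strengthened the NP-completeness of heterogeneous chain partitioning to
NP-hardness of approximation. When all processors must be used, even the ratio
$2^{n^c}$ is NP-hard. When processors may stay idle, and assuming
$\mathrm{NP}\not\subseteq\mathrm{QP}$, the infimum of the ratios achievable in
quasi-polynomial time lies in $[\sqrt2,3/2]$ for one chain and equals $\varphi$
for several chains.

The exact constant for one chain remains open. So does the effect of
communications. Our lower bounds hold for pipelines on Communication Homogeneous
platforms, but the analysis of our algorithms assumes that cuts are free.
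Extending it to nonzero message sizes, and then to a bound on the latency, would
be a natural next step.

\end{document}
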